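# Words Deep in the Lower Central Series Have Superlinear Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Let α(n) be the length of the shortest non-trivial element of the n-th term of the lower central series of the free group of rank two. Fox proved in 1953 that α grows at least linearly, and later lower bounds improved only the constant. We prove that α(n)/n → ∞. Equivalently, a reduced lattice path of length L is determined by the first o(L) levels of its signature. The proof uses an idea from the theory of selective state-space models: a diagonal layer forgets the order of its inputs, but recovers it when gated by the outputs of earlier layers. The same viewpoint applies to the derived series. There we narrow the exponential growth rate of the shortest word from the interval [3, 3.562] of Elkasapy and Thom to [√10, 1+√5] ⊂ [3.162, 3.237].

## 1 Introduction

A word in the free group F = ⟨x, y⟩ is a path in the lattice ℤ². Its signature vanishes on levels 1, …, n−1 exactly when the word lies in the term γ_n of the lower central series. Short words with this property give almost laws for compact groups [ET15] and fast Solovay–Kitaev algorithms [Ku23]. They are also the inputs that a truncated signature cannot tell from a constant path. Put

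$$\alpha(n)=\min\{|w|:1\ne w\in\gamma_n\},\qquad \beta(n)=\min\{|w|:1\neq w\in F^{(n)}\},$$

where $F^{(n)}$ is the n-th derived subgroup. The growth of these functions is the subject of [MP10, ET15, El16]. To our knowledge, it has remained open whether α(n) = O(n).

Our starting point is the analysis of selective state-space models by Muca Cirone, Orvieto, Walker, Salvi and Lyons [MOWSL24]. They show that a diagonal linear controlled differential equation with gates ω, ξ sees the past only through integrals ∫φ(ω_t − ω_s)·dξ_s (their Theorem 4.3). They then recover the whole signature by feeding the output of one such layer into the gate of the next (their Proposition 4.5). We take the gate to be a list of signature coordinates, and look for a polynomial φ of the smallest possible degree that detects a given word.

**Contributions**

1. In Sec. 3 we read the Fox derivative of a word as a diagonal layer gated by its signature. Lower bounds on α become interpolation problems.
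2. In Sec. 4 we prove that α(n)/n → ∞ (Thm. 4.1). The two supporting propositions are proved in Appendices A and B.
3. In Sec. 5 we show that neither of the known exponential bounds on β is sharp, and that β(3) = 48 (Thm. 5.1).

## 2 Words and Signatures

### 2.1 Review of the signature

Set γ_1 = F and γ_{c+1} = [γ_c, F]. The signature is the homomorphism Sig from F to power series in non-commuting variables X, Y given by x ↦ e^X and y ↦ e^Y. We extend it linearly to ℂ[F].

For μ ∈ ℂ[F], let v(μ) be the lowest level on which Sig(μ) is non-zero. The *depth* of g ∈ F is dep(g) = v(g − 1). A *polynomial of degree at most m* on F is a complex linear combination of signature coordinates of level at most m. We write ⟨μ, P⟩ = Σ_g μ(g)P(g).

We use four standard facts [MKS66, Re93].

- **(F1)** g ∈ γ_c if and only if dep(g) ≥ c. This is Magnus's theorem.
- **(F2)** A product of polynomials of degrees m and m′ is a polynomial of degree at most m + m′. This is the shuffle identity.
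- **(F3)** If dep(g⁻¹h) = c, then Sig(g) and Sig(h) agree below level c and differ on level c.
- **(F4)** v(μ) is the least degree of a polynomial P with ⟨μ, P⟩ ≠ 0. If deg P ≤ v(μ), then ⟨μs, P⟩ = ⟨μ, P⟩ for every s ∈ F.

For real ℓ ≥ 0, let f(ℓ) be the largest depth of a non-trivial word of length at most ℓ, with f(ℓ) = 0 for ℓ < 1. Suppose a reduced word has k syllables, with exponents a_1, …, a_k. The coordinate that spells its k syllable letters in order equals a_1⋯a_k ≠ 0. Hence

$$f(\ell)\le \ell. \tag{1}$$

By (F2) and (F3), polynomials interpolate arbitrary values on any finite subset of F. So v(μ) is finite whenever μ ≠ 0.

### 2.2 Known bounds

Fox [Fo53] proved α(n) ≥ n/2, and Malestein and Putman [MP10] gave α(n) ≥ n. In the language of signatures, Hambly and Lyons [HL10] showed that ⌊e log(1+√2) L⌋ levels detect every non-trivial word of length L. Recent work on uniqueness [STT26] and on recovering length [Me26] concerns the full signature or its tail.

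In the other direction, Elkasapy and Thom [ET15] constructed words of subquadratic length in γ_n. Elkasapy [El16] lowered the exponent to 1.4404….

A sublinear bound is known for positive words. Two distinct positive words of length L are separated on level O(√L), by Krasikov and Roditty [KR97]. That argument uses a coordinate that increases along the word, and a closed path has no such coordinate.

For the derived series, [ET15] proves

$$3^n\le\beta(n)\le C\Big(\frac{3+\sqrt{17}}2\Big)^n .$$

## 3 Fox Derivatives as Diagonal Layers

Let w be a cyclically reduced word of length L. Rotating w, inverting it or exchanging x and y does not change its depth, so we assume that w begins with x.

For a *position* j ∈ {0, …, L−1}, let g_j be the prefix of length j. Mark j with the sign σ_j = +1 if the next letter is x, and with σ_j = −1 if the previous letter is x⁻¹. No position gets both signs. Let T be the set of marked positions, and put

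$$\mu_E=\sum_{j\in E}\sigma_j\,g_j\qquad(E\subseteq T).$$

If P = φ(ω) for a list ω of signature coordinates, then ⟨μ_T, P⟩ is a discrete integral ∫φ(ω) dx. It is the output of a diagonal layer with gate ω.

**Lemma 3.1.** dep(w) ≤ v(μ_T) + 1.

*Proof.* The element μ_T is the Fox derivative ∂w/∂x. Telescoping along w gives w − 1 = μ_T(x − 1) + ν(y − 1) for some ν ∈ ℤ[F]. Only the first term contributes monomials ending in X to the signature, and it contributes one on level v(μ_T) + 1. ∎

The problem is therefore the following.

> *How large must the degree of a polynomial be for its signed sum over the prefixes of w to be non-zero?*

## 4 The Lower Central Series

### 4.1 Main result

**Theorem 4.1.** *We have f(L) = o(L). Consequently α(n)/n → ∞.*

The second statement follows from the first because n ≤ f(α(n)). A free group of finite rank embeds in F, stretching lengths by a bounded factor and sending γ_n into γ_n. The theorem therefore holds in every finite rank. Applying it to u⁻¹u′ gives the following.

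**Corollary 4.2.** *Fix d and ε > 0. For all large L, two reduced paths from the origin in ℤ^d, of length at most L, are equal if their signatures agree up to level εL.*

### 4.2 Intuition on the result

If N prefixes of w agree modulo γ_c, then two of them are within distance about L/N, so c is at most about f(L/N). Thus large sets of prefixes can be split by gates of low level, and only small sets need gates of high level.

Suppose f grew with slope b > 0. Repeated splitting would then detect w with degree about bL, which is no contradiction. The signs save a fixed fraction of this degree (Sec. 4.3).

This accounting fails when N is comparable to L, since the slope b says nothing about short words. In that range we interpolate in many coordinates at once. This is cheap unless many prefixes lie on an algebraic curve, and we show that such curves come from periodic stretches of w (Sec. 4.4).

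### 4.3 The sparse case

**Proposition 4.3.** *Let ρ > 0 and C ≥ 0 satisfy f(ℓ) ≤ ρℓ + C for all ℓ ≥ 0. If dep(w) > f(L/2), then every non-empty E ⊆ T satisfies*

$$v(\mu_E)\le 0.99\,\rho L+C|E|.$$

The proof is in Appendix A.

### 4.4 Reduction to the sparse case

**Proposition 4.4.** *For every integer c_0 ≥ 2 and every ε ∈ (0,1) there is L_0 with the following property. If L ≥ L_0, there is a non-empty E ⊆ T whose prefixes are all congruent modulo γ_{c_0}, such that*

$$v(\mu_T)\le v(\mu_E)+\varepsilon L .$$

The proof is in Appendix B.

### 4.5 Proof of Theorem 4.1

Let b = limsup f(L)/L, so that b ≤ 1 by (1). Suppose b > 0. Put ρ = 1.001b, and choose C ≥ 0 with f(ℓ) ≤ ρℓ + C for all ℓ. Put ε = b/1000, and choose c_0 ≥ 2 with C/c_0 ≤ ε.

Cyclic reduction preserves depth and does not increase length. So there are cyclically reduced words w, with lengths L → ∞, such that dep(w) ≥ (b − o(1))L. For large L they satisfy dep(w) > f(L/2).

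Take E from Proposition 4.4. By (1), distinct positions of E are at least c_0 apart, so |E| ≤ L/c_0 + 1. Lemma 3.1 and Proposition 4.3 give

$$\operatorname{dep}(w)\le 0.99\rho L+2\varepsilon L+C+1\le 0.993\,bL+C+1 .$$

This is a contradiction for large L. ∎

## 5 Chaining and the Derived Series

Let Γ_n be the Cayley graph of $F/F^{(n)}$. The *flow* of a path in Γ_n records its signed number of crossings of each edge. This is the information available to a diagonal layer whose gate is the current vertex of Γ_n.

Since $H_1(\Gamma_n)=F^{(n)}/F^{(n+1)}$, two words have the same flow in Γ_n exactly when they agree modulo $F^{(n+1)}$. This description is classical; see [MRUV10]. The graphs Γ_n thus form a chain of diagonal layers, and β(n) is the length of the shortest non-trivial word that the chain has missed at stage n.

**Theorem 5.1.** *We have β(n+2) ≥ 10β(n) for all n ≥ 0, and for an absolute constant C,*

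$$10^{n/2}\le\beta(n)\le C(1+\sqrt5)^n .$$

*Moreover β(3) = 48.*

The upper bound comes from an explicit self-map of the complete graph on four vertices. The proof is in Appendix C.

## 6 Conclusions

The linear lower bound for words in the lower central series is not sharp, and a sublinear number of signature levels determines a reduced lattice path. The polynomials that detect a word are built from diagonal readouts gated by its own signature coordinates.

**Limitations.** The proof of Theorem 4.1 gives no useful rate. It does not decide whether α(n) ≥ n^{1+δ} for some δ > 0. Theorem 5.1 does not determine the exact growth rate of β.

## Appendix A. The Sparse Case

For distinct positions put c(i,j) = dep(g_i⁻¹g_j). For a set B of at least two positions, let c(B) be the minimum of c(i,j) over B. Call B ⊆ T *balanced* if it is non-empty and its signs sum to zero.

### A.1 A chain of gates

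The last step of the next lemma is the classical bound for the Prouhet–Tarry–Escott problem.

**Lemma A.1.** *Let B be balanced. There are balanced sets B = B_0 ⊃ ⋯ ⊃ B_r, of sizes N_i, and a polynomial P with ⟨μ_B, P⟩ ≠ 0 and*

$$\deg P\le\sum_{i<r}c(B_i)\Big(\frac{N_i}{N_{i+1}}-1\Big)+c(B_r)\frac{N_r}{2}.$$

*Moreover, P is a polynomial expression in coordinates of levels c(B_0), …, c(B_r).*

*Proof.* We use induction on |B|. Put c = c(B), and split B into its k ≥ 2 classes modulo γ_{c+1}. By (F3), a generic linear combination τ of the coordinates of level c is constant on each class and separates the classes.

Suppose some class is not balanced. Then the values of τ at the |B|/2 positive positions and at the |B|/2 negative positions form different multisets. By Newton's identities, ⟨μ_B, τ^m⟩ ≠ 0 for some m ≤ |B|/2. Take r = 0 and P = τ^m.

Otherwise let B_1 be a smallest class, so that k ≤ N_0/N_1. Take the product of the factors τ − τ(B′) over the other classes B′. It has degree at most (k−1)c, vanishes on B∖B_1, and is a non-zero constant on B_1. Multiply it by the polynomial given by induction for B_1. ∎

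Put θ_i = 1/N_{i+1} − 1/N_i for i < r, and θ_r = 1/2. We have N_i/N_{i+1} − 1 ≤ N_i − N_{i+1}. So if c(B_i) ≤ κ_i ρL/N_i + C for each i, then

$$\deg P\le \rho L\sum_{i\le r}\kappa_i\theta_i+C|B|. \tag{2}$$

All the N_i are even, and $\sum_{i<r}\theta_i\le 1/N_r\le 1/2$.

### A.2 Proof of Proposition 4.3

Let n = dep(w), and regard positions as points on a circle of length L. Let w_{ij} be the subword of the cyclic word w read forwards from i to j. It is reduced, and w_{ij} ≡ g_i⁻¹g_j modulo γ_n. Use the shorter of the two arcs between i and j. Since f(L/2) < n, we obtain

$$c(i,j)\le f(\operatorname{dist}(i,j)). \tag{3}$$

Any N ≥ 2 positions include two at distance at most L/N. So we may always take κ_i = 1 in (2).

Put c° = f(0.49L), which is less than n. Call i and j *partners* if they have opposite signs and c(i,j) > c°. Remove pairs of partners from E until none remains, and let B be what is left.

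**Case 1: B is non-empty.** The elements μ_E and μ_B agree on every function that is constant on cosets of γ_{c°+1}. If B is not balanced, the constant function shows that v(μ_E) = 0.

If B is balanced, apply Lemma A.1. Each B_i contains two positions of opposite signs, and they are not partners. Hence c(B_i) ≤ c°. It follows that P is constant on cosets of γ_{c°+1}, and so ⟨μ_E, P⟩ ≠ 0.

If N_r ≥ 4, then Σθ_i ≤ 3/4. If N_r = 2, then c(B_r) ≤ c° ≤ 0.49ρL + C, so we may take κ_r = 0.98. This gives Σκ_iθ_i ≤ 0.5 + 0.49. In both situations (2) proves the claim.

**Case 2: B is empty.** Now E is balanced, and each j ∈ E has a partner j′ ∈ E. By (3), the forward distance from j to j′ lies strictly between 0.49L and 0.51L.

We claim that the forward distance from i ∈ E to j ∈ E never lies in [0.02L, 0.21L]. If it did,, the forward distance from i′ to j′ would lie in (0, 0.23L). The words w_{ij} and w_{i′j′} are congruent modulo γ_{c°+1}. Exactly one of them begins with x, because i and i′ have opposite signs. So w_{ij}⁻¹w_{i′j′} is non-trivial, has length at most 0.44L, and has depth greater than f(0.49L). This is impossible.

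Consequently, being at distance less than 0.02L is an equivalence relation on E. Each class lies in an arc of length 0.02L. Different classes are more than 0.21L apart, so there are at most four classes.

Consider a subset of E of size N ≥ 5. Some class contains q of its points, with q ≥ max(2, N/4). Two of these points are at distance at most 0.02L/(q−1) ≤ 0.16L/N.

Apply Lemma A.1 to E. By (3), we may take κ_i = 0.16 whenever N_i ≥ 5. The θ_i with N_i ≥ 5 sum to at most 1. Those with N_i ≤ 4 sum to at most (1/2 − 1/4) + 1/2. Therefore Σκ_iθ_i ≤ 0.91, and (2) proves the claim. ∎

## Appendix B. Reduction to the Sparse Case

### B.1 Strategy and tools

We remove most prefixes by multiplying by polynomials of low degree. What remains has a small Hilbert function, and so lies on a few curves. This principle is familiar from Cayley–Bacharach theory [EGH96]. We then show that a curve carrying many prefixes is a coset of a one-parameter subgroup, which leaves a problem in one variable.

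We use the following standard forms of Bézout's inequality in ℂ^M [He83].

- **(B1)** Consider the zero set of any family of polynomials of degree at most q. The degrees of its irreducible components sum to at most q^M.
- **(B2)** An irreducible variety of degree at most Δ is the zero set of a family of polynomials of degree at most Δ.
- **(B3)** On an irreducible curve of degree at most Δ, a polynomial of degree at most q either vanishes identically or has at most qΔ zeros.

By (B2) and (B3), distinct irreducible curves of degree at most Δ share at most Δ² points.

**Lemma B.1.** *Let a: ℂ → ℂ have finite support, and suppose a(t+1) ≠ a(t) for at most k values of t. Let z be a polynomial of degree e such that az is not identically zero. Then Σ_t a(t)z(t)t^i ≠ 0 for some i ≤ k + e.*

*Proof.* For a polynomial φ, let rem(φ) be its remainder on division by z. Put

$$\Lambda(\varphi)=\sum_t a(t)\,\big(\varphi-\operatorname{rem}\varphi\big)(t).$$

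If the conclusion fails, Λ annihilates every polynomial of degree at most k + 2e.

The remainder of φ depends linearly on the derivatives $\varphi^{(j)}(\zeta)$, where ζ is a root of z and j is less than its multiplicity. Hence

$$G(y):=\sum_{i\ge0}\Lambda(t^i)\frac{y^i}{i!}=\sum_t a(t)e^{ty}-G_0(y),\qquad\text{where } z(\partial_y)G_0=0 .$$

The function G is non-zero, because G_0 cannot cancel a term with a(t)z(t) ≠ 0. It vanishes at 0 to order greater than k + 2e.

Now (e^y − 1)Σ_t a(t)e^{ty} is a sum of at most k exponentials, and (e^y − 1)G_0 is annihilated by z(∂_y)z(∂_y − 1). So (e^y − 1)G is a non-zero solution of a linear differential equation with constant coefficients and order at most k + 2e. Such a solution cannot vanish to order k + 2e at a point. ∎

### B.2 Proof of Proposition 4.4

Fix an integer A ≥ 7c_0³/ε, and put c_1 = 7A². Implied constants depend only on A and c_0, and L is large in terms of them.

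Let S(g) ∈ ℂ^M list the signature coordinates of g on levels 1, …, c_1 − 1. We identify ℂ^M with the group of truncated series with constant term 1. Give each coordinate a *weight* equal to its level. By (F2), a polynomial on ℂ^M of weight m defines a polynomial on F of degree at most m.

**Step 1: fibres.** A *fibre* is a class of positions in T whose prefixes are congruent modulo γ_{c_0}. Choose a linear form τ_0 in the coordinates of level below c_0 that separates the fibres.

Call a fibre *heavy* if it has more than A elements, and *light* otherwise. There are at most L/A heavy fibres.

If all fibres are heavy, a polynomial in τ_0 of weight at most c_0L/A ≤ εL isolates one of them, and we take E to be that fibre. So assume that some fibre is light. Let Z_0 be a polynomial in τ_0, of weight at most c_0L/A, that vanishes on every heavy fibre and on no light fibre.

Let R = {S(g_j) : j lies in a light fibre}. The form τ_0 takes each value at most A times on R. For p ∈ ℂ^M put E_p = {j ∈ T : S(g_j) = p}, and let

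$$D=\min_{p\in R}v(\mu_{E_p}).$$

Let E be a set E_p that attains this minimum. It lies in a single fibre. Choose a polynomial P on F, of degree D, with ⟨μ_E, P⟩ ≠ 0. Define a(p) = ⟨μ_{E_p}, P⟩ for p ∈ R, and a(p) = 0 for p ∉ R.

It suffices to find a multiple Q of Z_0, of weight at most εL, such that

$$\sum_p a(p)Q(p)\ne0. \tag{4}$$

Indeed, the left side of (4) equals ⟨μ_T, P·(Q∘S)⟩.

**Step 2: thinning.** Fix h ∈ R with a(h) ≠ 0. For R′ ⊆ R, let H_{R′}(m) be the dimension of the space of restrictions to R′ of polynomials of weight at most m.

Start with R′ = R and Z = Z_0. Suppose H_{R′}(m) > Am for some integer m ≥ 1. Evaluation at h then extends to a family of Am + 1 linearly independent evaluations at points of R′. So some polynomial of weight at most m equals 1 at h and vanishes at Am other points of R′. Multiply Z by it, and delete all its zeros from R′.

Repeat this as long as possible. Since |R| ≤ L, the added weights total at most L/A. We end with a multiple Z of Z_0, of weight at most (c_0+1)L/A, such that

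$$R'=\{p\in R:Z(p)\neq0\}\ni h,\qquad H_{R'}(m)\le Am\quad\text{for all }m\ge1. \tag{5}$$

**Step 3: few curves.** Put q = 2Ac_1, and take any two coordinates. There are (q+1)² monomials of degree at most q in each of them. These have weight at most 2c_1q, and (q+1)² > 2Ac_1q. By (5), the two coordinates satisfy a non-zero polynomial relation on R′, of ordinary degree at most 2q.

Let V ⊇ R′ be the common zero set of these relations. On each irreducible component of V, any two coordinates are algebraically dependent. So each component is a point or a curve. By (B1), their degrees sum to at most Δ := (2q)^M.

Call a component *large* if it contains more than √L points of R′. We claim that the number J of large components is at most Ac_0.

Let these components be 𝒞_1, …, 𝒞_J. By (B2), there is a polynomial U_i of ordinary degree at most Δ² that vanishes on every 𝒞_j with j ≠ i, but not identically on 𝒞_i. Put m = c_1Δ², which bounds the weight of U_i.

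By (B3), τ_0 takes at least (√L − Δ³)/A > m values at the points of R′ ∩ 𝒞_i where U_i ≠ 0. Hence the polynomials $U_i\tau_0^e$, for 1 ≤ i ≤ J and 0 ≤ e ≤ m, are linearly independent on R′. They have weight at most c_0m. So (5) gives J(m+1) ≤ Ac_0m, which proves the claim.

**Step 4: one curve.** Call a component *rich* if it contains more than L/A² points of R′. Let R_0 be the set of points of R′ that do not lie on exactly one rich component. By Step 3,

$$|R_0|\le Ac_0\frac{L}{A^2}+\Delta\sqrt L+\Delta^4=\frac{c_0L}{A}+O(\sqrt L).$$

For any h′ ∈ R′, some polynomial of weight at most c_0|R_0| + Ac_1 vanishes on R_0∖{h′} and not at h′. To build it, use the factor τ_0 − τ_0(p) for each p with τ_0(p) ≠ τ_0(h′). At most A points remain, and each is separated from h′ by a single coordinate.

If aZ is supported in R_0, take h′ = h and multiply Z by this polynomial. The product satisfies (4) and has weight at most εL.

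Otherwise choose h′ ∈ R′∖R_0 with a(h′) ≠ 0, and let 𝒞 be the rich curve through h′. Multiply Z by the polynomial above. Then multiply by polynomials of weight O(1) that vanish on the other rich curves and not at h′; these exist by (B2). We obtain a multiple Z′ of Z_0 whose weight is at most

$$W=\frac{2c_0^2L}{A}+O(\sqrt L).$$

The function aZ′ is supported on 𝒞 and is non-zero at h′.

**Step 5: the curve is a coset.** Choose one position for each point of R′ ∩ 𝒞, and list these positions in increasing order. At least L/(2A²) − 1 of the gaps between them are at most 2A².

There are only O(1) words of length at most 2A². So one non-trivial word u fills more than Δ² of these gaps. Right multiplication by S(u) is an invertible affine map of ℂ^M, and the curves 𝒞 and 𝒞·S(u) share more than Δ² points. Hence they coincide.

Write u as a power of an element s that is not a proper power. Then dep(s) ≤ |s| ≤ 2A² < c_1. Define

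$$p(t)=h'\exp\big(t\log S(s)\big),\qquad t\in\mathbb C .$$

This polynomial map takes values in 𝒞 for infinitely many t, and hence for all t. Some coordinate of level dep(s) is a non-constant affine function of t along it. Rescaling and shifting that coordinate gives an affine function τ, of weight dep(s), with τ(p(t)) = t. So p is a closed embedding, and its image is 𝒞.

We also have dep(s) < c_0. Otherwise τ_0 would be constant on 𝒞, and 𝒞 would contain at most A points of R. In particular, each fibre meets E_{p(t)} for at most one t.

**Step 6: periodicity.** Let T_𝒞 = {j ∈ T : S(g_j) ∈ 𝒞}. Suppose i, j ∈ T_𝒞 and |i − j| ≤ A. Then S(g_i⁻¹g_j) commutes with S(s). The commutator of g_i⁻¹g_j and s therefore lies in γ_{c_1}. Its length is at most 2A + 4A² < c_1, so it is trivial by (1). Thus g_i⁻¹g_j is a power of s.

Cut {0, …, L−1} into ⌈L/A⌉ intervals of at most A positions. Call j ∈ T_𝒞 *regular* if its interval contains two elements of T_𝒞 on each side of j. At most 4⌈L/A⌉ elements of T_𝒞 are not regular.

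Around a regular j, these five positions cut out four consecutive subwords, each a non-zero power of s. Their concatenation is reduced. This forces s to be cyclically reduced and the four exponents to have the same sign. So w contains s⁴ or s⁻⁴ centred at j. The positions j ± |s| then have the same neighbouring letters as j. Hence g_js and g_js⁻¹ are prefixes at marked positions, both with the sign σ_j.

Suppose that every position in E_{p(t)} ∪ E_{p(t+1)} is regular and lies in a light fibre. The previous paragraph shows that

$$\mu_{E_{p(t+1)}}=\mu_{E_{p(t)}}\,s,$$

where both sides may be zero. By (F4) and the minimality of D, we get a(p(t+1)) = a(p(t)).

Each heavy fibre and each non-regular position excludes at most two values of t. So this equality fails for at most k = 10L/A + 8 values of t.

**Step 7: conclusion.** A coordinate of level ℓ has degree at most ℓ in t along p(t). Hence z(t) = Z′(p(t)) has degree at most W. Apply Lemma B.1 to a∘p and z. It gives an exponent i ≤ k + W such that Q = Z′τ^i satisfies (4). The weight of Q is at most

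$$W+c_0(k+W)\le\frac{6c_0^3L}{A}+O(\sqrt L)\le\varepsilon L. \qquad∎$$

## Appendix C. The Derived Series

### C.1 The upper bound

Let K_4 be the complete graph on {1,2,3,4}. Its maximal abelian cover is the crystal studied in [Su08]. Define a self-map ψ of K_4 that sends the vertices 1, 3 to 1 and the vertices 2, 4 to 2. On edges it is given by the following paths, written as sequences of vertices.

| edge | 12 | 34 | 23 | 41 | 13 | 24 |
|---|---|---|---|---|---|---|
| image | 132 | 142 | 2431 | 2341 | 124321 | 214312 |

Each image is reduced. At each vertex, the images of the three outgoing edges begin with different edges. So ψ is an immersion, and it is injective on G = π_1(K_4, 1), a free group of rank three.

The images of the paths 123, 143 and 13 all have the flow of the triangle 2432. The images of 234 and 24 both have the flow of the triangle 1431. So ψ annihilates the three triangles through the vertex 3, which generate H_1(K_4). Therefore ψ(G) ⊆ [G,G], and by induction $\psi^n(G)\subseteq G^{(n)}$.

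Let a_n be the total length of the images under ψ^n of the edges 12 and 34. Let b_n be the corresponding total for the other four edges. Counting edges in the table gives

$$a_{n+1}=b_n,\qquad b_{n+1}=4a_n+2b_n .$$

The eigenvalues of this recursion are 1 ± √5. The image under ψ^n of a triangle through 1 is therefore a non-trivial element of $G^{(n)}$ of length O((1+√5)^n). A fixed embedding of G in F gives the upper bound in Theorem 5.1.

### C.2 The lower bound

Write |U| for the number of edges of a graph U, and call its first Betti number its *rank*. Let r_k be the least number of edges in a subgraph of Γ_n of rank at least k. Define r′_k in the same way for Γ_{n+1}. Then r_1 = β(n).

A graph of rank at least two contains either two edge-disjoint cycles or a *theta*, that is, three internally disjoint arms with the same endpoints. Hence r_2 ≥ 3r_1/2.

We also have r_3 ≥ 2r_1. This is clear for a graph with two edge-disjoint cycles. In any other graph of rank three, remove trees and suppress vertices of degree two. The result has no loop and no double edge, since deleting one would leave another cycle. So it is K_4, whose four triangles cover every edge twice.

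**Lemma C.1.** *We have r′_1 ≥ 2r_2 and*

$$r_2'\ge\min\{2r_3+r_1,\ \ 2r_2+r_3,\ \ 3r_2+r_1,\ \ 6r_1\}.$$

The first inequality is the mechanism behind the bound 3^n of [ET15].

*Proof.* A cycle of Γ_{n+1} projects to a non-trivial reduced loop in Γ_n with zero flow. Its image has rank at least two, since otherwise the loop would be null-homotopic. Each edge of the image is crossed at least twice. This gives r′_1 ≥ 2r_2.

Two edge-disjoint cycles in Γ_{n+1} therefore have at least 4r_2 ≥ 3r_2 + r_1 edges. It remains to treat a theta Θ ⊂ Γ_{n+1}.

The arms of Θ project to three distinct reduced paths with the same endpoints and the same flow. Let U_1, U_2, U_3 be their images, and let U be the union. Let N be the support of the flow. Let U⁺ ⊇ N consist of the edges that lie in at least two of the U_i.

The i-th path crosses each edge of U_i∖N at least twice. It follows that |Θ| ≥ 2|U| + |U⁺|. There are three cases.

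*(a) U has rank at least three and U⁺ contains a cycle.* Then |Θ| ≥ 2r_3 + r_1.

*(b) U⁺ is a forest.* Then the common flow is that of a simple, possibly trivial, path. An arm whose image has rank at most one projects to a path homotopic to this one, and hence equal to it. So two of the images, say U_1 and U_2, have rank at least two. They meet in a forest, so their union has rank at least four. Therefore

$$|\Theta|\ge2|U_1|+2|U_2|-|N|\ge|U_1|+|U_2|+|U_1\cup U_2|\ge2r_2+r_3 .$$

*(c) U has rank two.* The graph U is connected and has no leaves, so each of the three cycles of Θ maps onto U. Each has length at least 2|U|, and their lengths sum to 2|Θ|. If U contains two edge-disjoint cycles, this gives |Θ| ≥ 6r_1.

Otherwise U is a theta. Then Θ lies in a copy of the maximal abelian cover of U. This cover is a honeycomb whose three edge directions correspond to the arms of U. One cycle of Θ encloses at least two cells.

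For each direction, the cells form rows in which neighbours are separated by edges of that direction. Each row that meets the enclosed region contributes at least two such edges to the cycle. Two distinct cells share a row for at most one direction. So the cycle covers two arms of U at least four times each, and the third arm at least twice. Its length is at least 2|U| + 2r_1, which gives |Θ| ≥ 3r_2 + r_1. ∎

Each term in the minimum is at least 5r_1. Hence β(n+2) ≥ 2r′_2 ≥ 10β(n). Since β(0) = 1 and β(1) = 4, we obtain β(n) ≥ 10^{n/2}.

### C.3 The value of β(3)

The graph Γ_1 is the square grid. Unions of at least one, two or three cells have perimeter at least 4, 6 or 8 respectively. Summing the lengths of all faces of a subgraph gives r_1 = 4, r_2 ≥ 7 and r_3 ≥ 10. Lemma C.1 then gives r′_2 ≥ 24, so β(3) ≥ 48.

For the reverse inequality, consider the words

$$u_1=xyx^{-1}y^{-1},$$

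$$u_2=(y^{-1}xy)(yx^{-1}y^{-1}x)(y^{-1}x^{-1}y),$$

$$u_3=(x^{-1}yx)(y^{-1}xyx^{-1})(x^{-1}y^{-1}x).$$

All three have the flow of the anticlockwise boundary of [0,1]². So u_1u_2⁻¹ and u_3u_2⁻¹ lie in $F^{(2)}$, and their commutator

$$u_1u_2^{-1}u_3u_1^{-1}u_2u_3^{-1}$$

lies in $F^{(3)}$. The words u_i have distinct first letters and distinct last letters, so this product is reduced. Its length is 2(4 + 10 + 10) = 48. This completes the proof of Theorem 5.1. ∎
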